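# MINIMAX ESTIMATION OF TIME-DEPENDENT QUANTILES FOR A FIXED SIMULATOR WITH DRIFTING INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract:** A costly simulator $m$, which does not itself depend on time, receives an input $X_t$ with a known density that changes with $t\in[0,1]$. We ask how accurately the quantile curve of $m(X_t)$ can be recovered in the supremum norm from $n$ evaluations of $m$. The simulator is bounded and need not be smooth, and the output density is bounded below near the quantile. For every input density that is continuous in $t$ pointwise and Hölder continuous in $L_1$, we determine the minimax risk over all sequential randomized procedures up to a constant factor. It is attained by one round of truncated importance sampling, designed by two convex programs. Given a surrogate of known uniform accuracy with a regular output density, a localized version is optimal up to constant factors in the risk and in that accuracy. Without a surrogate, the worst-case rates for Hölder exponent $p$ are $n^{-1/2}$, $n^{-1/2}\log^{3/2}n$ and $(\log n/n)^p$ for $p>1/2$, $p=1/2$ and $p<1/2$, respectively.

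*Key words and phrases:* Gaussian width, importance sampling, minimax risk, quantile estimation, sequential design, surrogate model.

## 1. Introduction

For $t\in[0,1]$, let $X_t$ be an $\mathbb R^d$-valued random variable with known density $f_t$. We call the family $(f_t)$ the *drift*. Let $m:\mathbb R^d\to\mathbb R$ be an unknown measurable function. For $\alpha\in(0,1)$, set
$$Y_t=m(X_t),\qquad G_t(y)=\mathbf P(Y_t\le y),\qquad q_t=\inf\{y:G_t(y)\ge\alpha\}.\tag{1.1}$$

A *procedure* evaluates $m$ at $n$ points and returns a curve $(\hat q_t)$. Each point may depend on the earlier values and on auxiliary randomness. For a class $\mathcal M$ of simulators, the minimax risk is
$$R_n(\mathcal M)=\inf_{\text{procedures}}\ \sup_{m\in\mathcal M}\ \mathbf E\sup_{t\in[0,1]}|\hat q_t-q_t|.\tag{1.2}$$

The problem comes from Heimrich, Kohler and Kristl (2020), who studied the impact force of a suspension strut with an aging spring. Their theory allows the simulator to depend on time. In their application, however, aging is modeled through the distribution of the spring stiffness, which suggests model (1.1). In this model a single run is informative for every time at which its input is plausible.

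Suppose that
$$\|f_s-f_t\|_1\le L|s-t|^p\qquad(s,t\in[0,1])\tag{1.3}$$
for some $p\in(0,1]$. Then the local averaging estimate of Heimrich et al. has the rate $(\log n/n)^{p/(2p+1)}$. With a surrogate of the same accuracy and further regularity, their two-stage importance sampling estimate has the rate $(\log n/n)^{p(4p+1)/(2p+1)^2}$.

An engineer, though, faces one particular drift and one budget. What accuracy is possible for that drift, and where should the runs be placed? Can further stages, or any other method, do substantially better than importance sampling?

### 1.1. Main results

Let $T$ be a sufficiently fine time grid, and let $W$ be Gaussian white noise on $\mathbb R^d$. Define
$$\Omega_n=\inf_{h,v}\left\{\max_{t\in T}\int(f_t-h)_+\;+\;\frac{\log n}{n}\int h\;+\;\frac1{\sqrt n}\,\mathbf E\max_{t\in T}\left|\int\frac{f_t\wedge h}{\sqrt v}\,dW\right|\right\}.\tag{1.4}$$
Here $h\ge0$ satisfies $0<\int h<\infty$, and $v$ is a probability density.

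Theorem 1 concerns bounded simulators whose output density is bounded below near the quantile. It states that
$$R_n(\mathcal M)\asymp\Omega_n$$
for every pointwise continuous drift satisfying (1.3) and every $n\ge3$. The constants depend on the drift only through $L$ and $p$, and they do not depend on $d$. One independent sample with truncated importance weights attains the bound. Hence sequential design and nonlinear estimation can improve the worst-case risk by at most a constant factor, separately for each such drift.

A two-point argument and a union bound determine the risk only up to a factor $\sqrt{\log n}$. This is the factor that can separate pointwise from uniform estimation, and our main work is to remove it. We show that the existence of any good sequential procedure forces the drift to split into three parts. The first can be discarded, the second is small enough for a union bound, and the third has dimension at most $n^{1/4}$. For the third part, the optimality condition of the design yields a prior that is hard for every procedure.

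Theorem 2 treats simulators within a known distance $\beta$ of a surrogate with a regular output density. Formula (1.4) is then applied to the input densities conditioned on a band around the surrogate's quantile. The resulting estimate is, up to a constant, as good as the best procedure for distance $8\beta$. Theorem 3 gives the exact worst-case rates under (1.3).

All our results require that $m$ does not depend on $t$.

### 1.2. Discussion of related results

Kohler, Krzyżak, Tent and Walk (2018) and Kohler and Tent (2020) derived rates for quantile estimation by surrogates and importance sampling under one input distribution. Gu and Rey (2024) found optimal deterministic rates for Lipschitz simulators. Heimrich et al. (2020) gave upper bounds for the time-dependent problem.

Reusing runs under other input distributions goes back at least to Beckman and McKay (1987); see also Feng and Staum (2017). Our estimate uses two established devices, the defensive mixtures of Hesterberg (1995) and the truncated weights of Ionides (2008). Demange-Chryst, Bachoc and Morio (2022) and Beh and Morio (2026) optimized a common sampling density for several expectations. Our lower bound is not restricted to importance sampling.

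The closest minimax result known to us is that of Ma, Zhu, Jiao and Wainwright (2021) for multi-armed bandits. They determined the risk up to a constant for one target distribution and a given sampling distribution. They split the target into a part that is small in $\ell_1$ and a part that is small in a weighted $\ell_2$ norm, as we do in the first step of our proof. This belongs to the modulus-of-continuity approach to a single linear functional (Donoho (1994)). For many targets, Chen, Pacchiano and Paschalidis (2025) obtained upper bounds from the largest variance and a union bound.

Heinrich and Sindambiwe (1999) studied parameter-dependent integrals over smoothness classes, and our proof of Theorem 3(a) uses their multilevel idea. Heinrich (2023) showed that sequential sampling can improve the polynomial order of randomized parametric integration on Sobolev classes. The absence of such a gain therefore needs proof.

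Designs that minimize a Gaussian width appear in Katz-Samuels, Jain, Karnin and Jamieson (2020). Our use of the optimality condition follows the tradition of Kiefer and Wolfowitz (1960). Lemma 3 is a log-convex counterpart of an inequality of Hargé (2004), proved with Föllmer's process (see Lehec (2013)). We do not claim this lemma as new.

### 1.3. Outline

Section 2 defines the estimate and states its optimality. Section 3 adds a surrogate model. Section 4 evaluates the risk for Hölder continuous drifts and for the aging spring. All proofs are in the Supplementary Material at the end.

## 2. Optimal Estimation of Time-Dependent Quantiles

Fix $n\ge3$, $A\ge1$, $0<c_1\le1/4$ and $0<\rho\le\min\{\alpha,1-\alpha\}/2$. We impose two conditions on the drift and one on the simulator.

**(A1)** For every $s\in[0,1]$, we have $\lim_{t\to s}f_t(x)=f_s(x)$ for almost all $x$.

**(A2)** The set $T\subset[0,1]$ has at most $n^A$ points, and each $t\in[0,1]$ is assigned a point $t'\in T$ with $\|f_t-f_{t'}\|_1\le1/n$.

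**(A3)** The function $m$ takes values in $[0,1]$. Each $Y_t$ has a density, which is at least $c_1$ on $(q_t-\rho,q_t+\rho)$.

Under (1.3), an equidistant grid satisfies (A2) with $A$ depending only on $L$ and $p$. From now on, $\mathcal M$ is the class of all measurable $m$ satisfying (A3).

For a family $g=(g_t)_{t\in T}$ and a probability density $v$, put
$$B(h)=\max_{t\in T}\int(f_t-h)_++\frac{\log n}{n}\int h,\qquad \Gamma_v(g)=\mathbf E\max_{t\in T}\left|\int\frac{g_t}{\sqrt v}\,dW\right|.$$
We use $0/0=0$, and set $\Gamma_v(g)=\infty$ unless all $g_t/\sqrt v$ are square integrable. Thus $\Omega_n=\inf_{h,v}\{B(h)+\Gamma_v(f\wedge h)/\sqrt n\}$.

The two parameters of the estimate are chosen in turn.

**(EST1)** The function $h$ satisfies $B(h)\le2\inf_{h'}B(h')$.

**(EST2)** The density $v$ satisfies $\Gamma_v(f\wedge h)\le2\inf_{v'}\Gamma_{v'}(f\wedge h)$.

Draw $Z_1,\dots,Z_n$ independently from $\bar v=(v+h/\!\int h)/2$, and set
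$$\hat G_t(y)=\frac1n\sum_{i=1}^n\frac{(f_{t'}\wedge h)(Z_i)}{\bar v(Z_i)}\,\mathbf 1\{m(Z_i)\le y\},\tag{2.1}$$
$$\hat q_t=\inf\{y\in[0,1]:\hat G_t(y)\ge\alpha\}.\tag{2.2}$$
If the set in such a definition is empty, we take the right endpoint of the interval.

**Theorem 1.** *Assume (A1) and (A2), and let $\hat q_t$ be defined by (2.1) and (2.2) with (EST1) and (EST2). There are constants $c,C>0$, depending only on $A$, $\alpha$, $c_1$ and $\rho$, such that*
$$c\,\Omega_n\le R_n(\mathcal M)\le\sup_{m\in\mathcal M}\mathbf E\sup_{t\in[0,1]}|\hat q_t-q_t|\le C\,\Omega_n.$$

**Remark 1.** The estimate has no bandwidth, and its design uses no evaluations of $m$. Both design problems are convex. For (EST2), this holds because $w\mapsto\mathbf E\max_t|\int g_tw\,dW|$ is a seminorm that is monotone in $|w|$, and $v\mapsto v^{-1/2}$ is convex. We count only simulator runs and make no claim about the cost of solving these problems.

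**Remark 2.** The design does not depend on $\alpha$. By Lemmas 1 and 2, the same sample gives $\mathbf E\sup_{t,y}|\hat G_t(y)-G_t(y)|\le C\Omega_n$ for every measurable $m$.

## 3. Application of a Surrogate Model

Now let a measurable surrogate $m_0:\mathbb R^d\to\mathbb R$ and a number $\beta>0$ be given. Write $q_t^0$ for the $\alpha$-quantile of $m_0(X_t)$.

**(A4)** There are $0<c_2\le c_3$ such that each $m_0(X_t)$ has a density, which lies between $c_2$ and $c_3$ on $[q_t^0-16\beta,q_t^0+16\beta]$.

For $\delta\in\{\beta,8\beta\}$, let $\mathcal M_\delta$ consist of all measurable $m$ with $\sup_x|m(x)-m_0(x)|\le\delta$ for which each $Y_t$ has a density that is at least $c_2/4$ on $(q_t-2\beta,q_t+2\beta)$.

As in Heimrich et al. (2020), we condition the input on a band around the quantile. We round the bands to a fixed grid. Put
$$I_j=\big(4\beta(j-1),\,4\beta(j+1)\big],\qquad j(t)=\big\lfloor q_t^0/(4\beta)+1/2\big\rfloor,$$
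$$b_t=\mathbf P\big(m_0(X_t)\le4\beta(j(t)-1)\big),\qquad \mu_t=\mathbf P\big(m_0(X_t)\in I_{j(t)}\big),$$
$$\tilde f_t=f_t\,\mathbf 1\{m_0\in I_{j(t)}\}/\mu_t.$$

**(A5)** The family $(\tilde f_t)$ satisfies (A2).

Let $\tilde\Omega_n$ be (1.4) for $(\tilde f_t)$. Let $\tilde G_t$ be the estimate (2.1) for this family, designed according to (EST1) and (EST2). Define
$$\tilde q_t=\inf\{y\in[q_t^0-\beta,q_t^0+\beta]:b_t+\mu_t\tilde G_t(y)\ge\alpha\}.$$

**Theorem 2.** *Assume (A1), (A4) and (A5). There are constants $C,C'$, depending only on $A$ and $c_3/c_2$, such that*
$$R_n(\mathcal M_\beta)\le\sup_{m\in\mathcal M_\beta}\mathbf E\sup_{t\in[0,1]}|\tilde q_t-q_t|\le C\beta\,\tilde\Omega_n\le C'R_n(\mathcal M_{8\beta}).$$
*Assumption (A1) is needed only for the last inequality.*

**Remark 3.** Up to constants and the change from $\beta$ to $8\beta$, the best use of the surrogate is therefore to locate the band. No preliminary quantile estimate from simulator runs is needed. We treat $m_0$ as given, and do not address how to construct it or how to estimate $\beta$.

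## 4. The Performance of the Estimates for Specific Drifts

### 4.1. Application to Hölder continuous drifts

For $N\ge1$ and $p\in(0,1]$, set
$$\Psi_n(p,N)=\begin{cases}\sqrt{N\log(2N)/n},&p>1/2,\\ \sqrt{N\log^3(n)/n},&p=1/2,\\ (N\log(n)/n)^p,&p<1/2.\end{cases}$$

**Theorem 3.**

*(a) Assume (A2). Suppose that for every $\delta\in(0,1]$ the drift is covered by at most $N\delta^{-1/p}$ sets of $L_1$-diameter at most $\delta$. Then $\Omega_n\le C\Psi_n(p,N)$, where $C$ depends only on $A$ and $p$.*

*(b) For all $p\in(0,1]$ and $L>0$, there is a drift satisfying (A1) and (1.3) such that $R_n(\mathcal M)\ge c\Psi_n(p,1)$ for all $n\ge3$, with $c>0$ independent of $n$.*

Under (1.3), part (a) applies with $N=1+L^{1/p}$. Hence $\Psi_n(p,1)$ is the exact worst-case rate. For every $p$, it is faster by a power of $n$ than $(\log n/n)^{p/(2p+1)}$.

**Corollary 1.** *Assume (1.3) with $p>1/2$, and (A4) with $1/n\le\beta\le1$. Then*
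$$R_n(\mathcal M_\beta)\le C\beta^{1-1/(2p)}\sqrt{\log(2/\beta)/n},$$
*where $C$ depends only on $L$, $p$, $c_2$ and $c_3$.*

For $\beta=(\log n/n)^{p/(2p+1)}$, this bound has order $(\log n/n)^{2p/(2p+1)}$. At $p=1$, the exponent is $2/3$. Heimrich et al. obtained $5/9$ in their more general model.

### 4.2. The aging spring

**Corollary 2.** *Let $X_t$ be normal with standard deviation $\sigma_0$. Suppose that its mean is continuous in $t$ and ranges over an interval of length $S\sigma_0$, where $1+S\le n$. Then, with constants depending only on $\alpha$, $c_1$ and $\rho$,*
$$R_n(\mathcal M)\asymp\min\Big\{1,\sqrt{(1+S)\log(2+S)/n}\Big\}.$$

In the application of Heimrich et al., the mean stiffness is $35{,}000\,e^{-t/2}$ N/m and $\sigma_0=1{,}166.67$ N/m, so $S\approx11.8$. If the rescaled force follows (1.1) and satisfies (A3), its whole quantile curve can be estimated at the rate $n^{-1/2}$. Only the total displacement of the mean matters, and the speed of aging plays no role.

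## Supplementary Material: Proofs

### S1. Notation and known results

Write $\ell=\log n$ and $\|g\|_v^2=\int g^2/v$. If $v$ is a probability density, then $\|g\|_1\le\|g\|_v$. The constants $c,C>0$ may change from line to line. In Sections S2 and S3 they depend only on $A$. The letter $\xi$ denotes a standard Gaussian vector.

The functional $\Gamma_v$ is subadditive. We also use the following facts, whose constants are universal.

**(G1)** If $v'\ge v/2$, then $\Gamma_{v'}\le\sqrt2\,\Gamma_v$. This follows by comparing covariance matrices.

**(G2)** We have $\sqrt{2/\pi}\max_t\|g_t\|_v\le\Gamma_v(g)\le\sqrt{2\log(2|T|)}\max_t\|g_t\|_v$.

**(G3)** (Sudakov's inequality.) If $k$ centered jointly Gaussian variables have pairwise $L_2$-distances at least $\delta$, their expected maximum is at least $c\delta\sqrt{\log k}$.

**(G4)** Let $Z_i$ be independent with density $v$, let $\epsilon_i$ be independent symmetric signs, and suppose that $|g_t|\le\lambda v$. Then
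$$\mathbf E\max_{t\in T}\Big|\frac1n\sum_{i=1}^n\epsilon_i\frac{g_t(Z_i)}{v(Z_i)}\Big|\le C\Big(\frac{\Gamma_v(g)}{\sqrt n}+\frac{\lambda\log(2|T|)}{n}\Big).$$

For (G4), add the zero function to the family $(g_t/v)$. Bernstein's inequality and Theorem 2.2.23 of Talagrand (2014) bound the left side by $C(\gamma_2/\sqrt n+\gamma_1/n)$. Here $\gamma_2$ and $\gamma_1$ are the chaining functionals of this family in $L_2(v)$ and $L_\infty$. The majorizing measure theorem (Theorem 2.4.1 there) gives $\gamma_2\le C\Gamma_v(g)$. The definition of $\gamma_1$ gives $\gamma_1\le C\lambda\log(2|T|)$.

We invert distribution functions as follows. Let $G$ have $\alpha$-quantile $q$ in a compact interval $I$, and a density that is at least $c_0$ on $(q-r,q+r)$, where $r\le|I|$. If $|\hat G-G|\le\Delta$ on $I$ and $\hat q=\inf\{y\in I:\hat G(y)\ge\alpha\}$, then
$$|\hat q-q|\le|I|\,\Delta/(c_0r).\tag{S.1}$$
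This is trivial if $\Delta\ge c_0r$. Otherwise, take $z\in(\Delta/c_0,r)$. Within $I$, we have $\hat G<\alpha$ to the left of $q-z$ and $\hat G>\alpha$ from $q+z$ on. Thus $|\hat q-q|\le\Delta/c_0$.

### S2. Upper bounds

**Lemma 1.** *Under (A2), for all $h$ and $v$ and every measurable $m$,*
$$\mathbf E\sup_{t,y}|\hat G_t(y)-G_t(y)|\le C\big(B(h)+\Gamma_v(f\wedge h)/\sqrt n\big).$$

*Proof.* Since $\int(f_t-h)_++\int h\ge1$, we have $B(h)\ge\ell/n\ge1/n$. The bias is therefore at most $B(h)+1/n\le2B(h)$.

Symmetrize the centered part. Given the $Z_i$, order them by $m(Z_i)$. The supremum over $y$ is then bounded by the largest norm of a partial sum of independent symmetric vectors in $(\mathbb R^T,\|\cdot\|_\infty)$. By Lévy's maximal inequality, the centered part has expectation at most
$$4\,\mathbf E\max_{t\in T}\Big|\frac1n\sum_i\epsilon_i\frac{(f_t\wedge h)(Z_i)}{\bar v(Z_i)}\Big|.$$
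Apply (G4) with $\lambda=2\int h$, and then (G1). ∎

An *$\varepsilon$-certificate* for $(f_t)_{t\in T}$ and budget $n$ consists of functions $g_t$ and a probability density $w$ such that, for all $t\in T$,
$$\|f_t-g_t\|_1\le\varepsilon,\qquad|g_t|\le\varepsilon\,\frac n\ell\,w,\qquad\Gamma_w(g)\le\varepsilon\sqrt n.\tag{S.2}$$
The choice $g=0$ is always a $1$-certificate.

**Lemma 2.** *If an $\varepsilon$-certificate exists and $(h,v)$ satisfies (EST1) and (EST2), then*
$$\Omega_n\le B(h)+\Gamma_v(f\wedge h)/\sqrt n\le C\varepsilon.$$
*Conversely, a $3\Omega_n$-certificate exists.*

*Proof.* The function $h^*=\varepsilon(n/\ell)w$ satisfies $(f_t-h^*)_+\le|f_t-g_t|$, so $B(h^*)\le2\varepsilon$. Hence $B(h)\le4\varepsilon$ and $\int h\le4\varepsilon n/\ell$.

Put $v'=(w+h/\!\int h)/2$ and $e_t=f_t\wedge h-g_t$. Then
$$\|e_t\|_1\le5\varepsilon,\qquad|e_t|\le h+h^*\le8\varepsilon(n/\ell)v'.$$
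Thus $\|e_t\|_{v'}^2\le40\varepsilon^2n/\ell$. By (G1) and (G2),
$$\Gamma_v(f\wedge h)\le2\Gamma_{v'}(g)+2\Gamma_{v'}(e)\le C\varepsilon\sqrt n.$$

For the converse, take $(h,v)$ with value at most $3\Omega_n/2$ in (1.4), and use $g=f\wedge h$ and $w=\bar v$. ∎

### S3. A lower bound for sequential coin tossing

Let $\mathcal X$ be a finite set, and let $\theta\in[-1,1]^{\mathcal X}$ be unknown. A toss of coin $x$ returns a fresh random sign with mean $\theta(x)$. For vectors $g_t\in\mathbb R^{\mathcal X}$, define
$$r_k(g)=\inf\sup_\theta\mathbf E\max_{t\in T}|\hat S_t-\langle g_t,\theta\rangle|.$$
The infimum is over all randomized procedures that choose $k$ tosses sequentially and return $(\hat S_t)$. In this section, integrals are sums over $\mathcal X$. The following proposition is the core of the paper.

**Proposition 1.** *Let $(f_t)_{t\in T}$ be probability vectors, with $|T|\le n^A$ and $n\ge3$. Then $r_n(f)\ge1/(8\sqrt n)$, and $f$ has a $Cr_n(f)$-certificate.*

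We prepare the proof with two lemmas.

**Lemma 3.** *Let $X$ have density $e^{-V}$ on $\mathbb R^M$. Suppose that $V$ is smooth, that $\liminf_{|z|\to\infty}V(z)/|z|^2>0$, and that $\nabla^2V\preceq J$ for a positive definite matrix $J$. Then, for every matrix $P$ and every vector $z_0$,*
$$\mathbf E\|PX-z_0\|_\infty\ge\mathbf E\|PJ^{-1/2}\xi\|_\infty.$$

*Proof.* After a linear change of variables, $J=I$. The density $F$ of $X$ with respect to the standard Gaussian measure is then log-convex. For $0\le s<1$, the function $F_s(z)=\mathbf EF(z+\sqrt{1-s}\,\xi)$ is finite and smooth. It is log-convex by Hölder's inequality.

Take a Brownian motion $\mathsf B$ and change the measure by the density $F(\mathsf B_1)$. Under the new measure, $\mathsf B_1$ has the law of $X$. By Girsanov's theorem, $\mathsf B'_s=\mathsf B_s-\int_0^s\nabla\log F_r(\mathsf B_r)\,dr$ is a Brownian motion. Gaussian integration by parts identifies the martingale
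$$\mathsf M_s=\mathbf E[\mathsf B_1\mid\mathcal F_s]=\mathsf B_s+(1-s)\nabla\log F_s(\mathsf B_s).$$
Itô's formula gives $d\mathsf M_s=Q_s\,d\mathsf B'_s$, where $Q_s=I+(1-s)\nabla^2\log F_s(\mathsf B_s)\succeq I$.

Put $\Phi(z)=\|Pz-z_0\|_\infty$ and $\Phi_s(z)=\mathbf E\Phi(z+\sqrt{1-s}\,\xi)$. These functions are convex, so the drift of $\Phi_s(\mathsf M_s)$ is
$$\tfrac12\operatorname{tr}\big((Q_s^2-I)\nabla^2\Phi_s(\mathsf M_s)\big)\ge0.$$
The process is dominated by a multiple of $1+\sup_s|\mathsf M_s|$, which is integrable by Doob's inequality. It is therefore a submartingale. Letting $s\to1$ gives $\mathbf E\Phi(X)\ge\mathbf E\Phi(\mathbf EX+\xi)$. By the symmetry of $\xi$, the right side is at least $\mathbf E\|P\xi\|_\infty$. ∎

Fix a smooth, odd, nondecreasing function $\psi:\mathbb R\to[-3/4,3/4]$ with $|\psi(z)|\le|z|$ that equals $z$ on $[-1/2,1/2]$ and is constant on $[1,\infty)$. Put
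$$K=\sup|(\log(1+\psi))''|,\qquad\sigma^2=\frac1{8(A+3)\ell}.$$

**Lemma 4.** *Suppose that $|T|\le n^A$, $\|g_t\|_1\le n^2$ and $r_k(g)<\varepsilon'$. Let $\phi:\mathcal X\to\mathbb R^M$ satisfy $|\phi(x)|\le\sigma$ for all $x$. Then there are $x_1,\dots,x_k\in\mathcal X$ such that $J=I+K\sum_{j\le k}\phi(x_j)\phi(x_j)^\top$ satisfies*
$$\mathbf E\max_{t\in T}\Big|\Big\langle\sum_xg_t(x)\phi(x),\,J^{-1/2}\xi\Big\rangle\Big|\le\varepsilon'+\frac1n.$$

*Proof.* Run a procedure with risk at most $\varepsilon'$ under the prior $\theta(x)=\psi(\langle\phi(x),\xi\rangle)$. For $Z=\langle\phi(x),\xi\rangle$, we have
$$\mathbf E|\psi(Z)-Z|\le\mathbf E|Z|\mathbf 1\{|Z|>1/2\}\le e^{-1/(8\sigma^2)}=n^{-A-3}.$$
Let $P$ have the rows $\sum_xg_t(x)\phi(x)^\top$. It follows that $\mathbf E\|\hat S-P\xi\|_\infty\le\varepsilon'+1/n$.

Condition on the auxiliary randomness, the chosen coins $x_j$ and the outcomes $y_j$. This fixes $\hat S$. The posterior density of $\xi$ is proportional to
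$$e^{-|z|^2/2}\prod_{j\le k}\big(1+y_j\psi(\langle\phi(x_j),z\rangle)\big).$$
Its negative logarithm has Hessian at most $J$. Apply Lemma 3 to a realization whose conditional risk does not exceed the average. ∎

We also need a duality statement. Let $\nu\in(0,\infty)^{\mathcal X}$, let $E\subset\mathbb R^{\mathcal X}$ be a subspace, and set
$$\mathcal U(\nu,E)=\Big\{u\perp E:\ \|u\|_\infty\le1,\ \sum\nu u^2\le1\Big\}.$$
If $\delta>0$ and $\langle g,u\rangle\le\delta$ on $\mathcal U(\nu,E)$, then
$$g=g^0+g^1+g^2,\qquad\|g^0\|_1\le2\delta,\quad\|g^1\|_\nu\le\delta,\quad|g^1|\le\delta\nu,\quad g^2\in E.\tag{S.3}$$
Indeed, the Hahn–Banach theorem gives a decomposition with $g^2\in E$ and $\|g^0\|_1+\|g^1\|_\nu\le\delta$. Then move $g^1\mathbf 1\{|g^1|>\delta\nu\}$ into $g^0$. Its $\ell_1$ norm is at most $\|g^1\|_\nu^2/\delta\le\delta$.

**Proof of Proposition 1.**

*Step 1: a bound at each time.* Let $\varepsilon>r_n(f)$, and take a procedure with risk at most $\varepsilon$. Let $\nu(x)$ be its expected number of tosses of $x$ under $\theta=0$, so that $\sum\nu=n$.

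Suppose that $\|u\|_\infty\le1$ and $\sum\nu u^2\le1$. By the chain rule, the Kullback–Leibler divergence between the laws of the observations under $0$ and under $u/2$ is
$$-\tfrac12\sum\nu\log(1-u^2/4)\le\tfrac14.$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two-point bound gives $|\langle f_t,u\rangle|\le8\varepsilon$ for all $t$. Taking $u\equiv n^{-1/2}$ proves the first claim.

From now on, $\varepsilon=2r_n(f)\in[1/(8\sqrt n),2]$. We may assume that $n$ exceeds a constant depending on $A$, since otherwise $g=0$ is a $C\varepsilon$-certificate.

Put $\nu_0=\nu+n/|\mathcal X|$, which has total mass $2n$. Apply (S.3) to $f_t$ with $\nu_0$ and $E=\{0\}$, and set $f_t^*=f_t\wedge|g^1|$. Then
$$0\le f_t^*\le f_t,\quad\|f_t-f_t^*\|_1\le16\varepsilon,\quad\|f_t^*\|_{\nu_0}\le8\varepsilon,\quad r_n(f^*)<17\varepsilon.\tag{S.4}$$

*Step 2: gaining a logarithm outside a small subspace.* We claim that for a constant $\Lambda=\Lambda(A)$ there are $\nu_1>0$ of total mass $3n/\ell$ and a subspace $E$ of dimension at most $n^{1/4}$ such that
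$$\langle f_t^*,u\rangle\le\Lambda\varepsilon\qquad\big(t\in T,\ u\in\mathcal U(\nu_1,E)\big).\tag{S.5}$$
Suppose that this fails. We construct a prior that contradicts Lemma 4 when $\Lambda$ is large.

*(i) A random perturbation.* Put $\delta=64\ell n^{-1/4}$, and consider the compact set
$$\mathcal V=\{u:\|u\|_\infty\le1,\ \max_t\langle f_t^*,u\rangle\ge\Lambda\varepsilon\}.$$

Let $w$ and $\pi$ be any probability vectors on $\mathcal X$ and $T$. With respect to the inner product $\sum\nu_0uu'$, the quadratic form $\sum_s\pi_s\langle f_s^*,u\rangle^2$ has trace $\sum_s\pi_s\|f_s^*\|_{\nu_0}^2\le64\varepsilon^2$. Removing its $\lfloor n^{1/4}\rfloor$ leading eigendirections gives a subspace $E$ of dimension at most $n^{1/4}$ such that the form is at most $64\varepsilon^2n^{-1/4}\sum\nu_0u^2$ on $E^\perp$.

Since (S.5) fails for this $E$ and $\nu_1=(\nu_0+nw)/\ell$, some $u\in\mathcal V$ satisfies
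$$\sum_xw(x)u(x)^2\le\ell/n,\qquad\sum_s\pi_s\langle f_s^*,u\rangle^2\le\delta\varepsilon^2.$$

Now consider the convex hull of the vectors
$$\Big(\big(nu(x)^2/\ell\big)_{x\in\mathcal X},\ \big(\langle f_s^*,u\rangle^2/(\delta\varepsilon^2)\big)_{s\in T}\Big),\qquad u\in\mathcal V.$$
It is compact. It contains a point with all coordinates at most $1$, since otherwise a separating functional would be nonnegative and would yield a pair $(w,\pi)$ contradicting the preceding paragraph.

Hence there is a random pair $(U,\tau)\in\mathcal V\times T$ such that $\langle f_\tau^*,U\rangle\ge\Lambda\varepsilon$ and
$$\mathbf EU(x)^2\le\ell/n\quad(x\in\mathcal X),\qquad\mathbf E\langle f_s^*,U\rangle^2\le\delta\varepsilon^2\quad(s\in T).\tag{S.6}$$

*(ii) Many simultaneous perturbations.* Take $M=\lfloor n/\ell\rfloor$ independent copies $(U_i,\tau_i)$. With $b=n^{-1/4}$, define
$$U_i^0=U_i\mathbf 1\{|U_i|\le b\},\qquad U_i^1=U_i\mathbf 1\{U_i>b\},\qquad V_k=\sum_i(U_i^k)^2\quad(k=0,1),$$
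$$\tilde U_i=U_i^0\,\mathbf 1\{V_0\le20\}+2U_i^1\,\mathbf 1\{V_1\le20\}.$$
At every $x$,
$$\sum_i\tilde U_i^2\le100,\qquad|\tilde U_i-U_i|\le|U_i|\mathbf 1\{|U_i|>b\}+\mathbf 1\{V_0>20\}.\tag{S.7}$$
We select a realization in which three events occur.

First, $\sqrt n\,V_0(x)$ is a sum of independent $[0,1]$-valued variables with total mean at most $\sqrt n$. Chernoff's bound gives $\mathbf P(V_0(x)>20)\le e^{-18\sqrt n}$. Except with probability $8n^{A+1/2}e^{-18\sqrt n}$, Markov's inequality therefore gives
$$\langle f_s^*,\mathbf 1\{V_0>20\}\rangle\le\varepsilon\qquad(s\in T).\tag{S.8}$$

Second, call $i$ *good* if
$$\langle f_{\tau_i}^*,U_i^1\mathbf 1\{V_1>20\}\rangle\le\tfrac12\langle f_{\tau_i}^*,U_i^1\rangle.$$
We have $V_1\le1+\sum_{j\ne i}U_j^2$. Given $(U_i,\tau_i)$, the event $V_1(x)>20$ thus has probability at most $1/19$. So $i$ fails to be good with probability at most $2/19$. Except with probability $4/19$, at least $M/2$ indices are good.

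Third, call an ordered pair $i\ne j$ a *conflict* if
$$|\langle f_{\tau_j}^*,U_i\rangle|>\varepsilon\quad\text{or}\quad\langle f_{\tau_j}^*,|U_i|\mathbf 1\{|U_i|>b\}\rangle>\varepsilon.$$
By independence and (S.6), this has probability at most $\delta+\ell/(nb\varepsilon)\le2\delta$. With probability at least $1/2$, there are at most $4\delta M^2$ conflicts.

For large $n$, all three events occur together with positive probability. Fix such a realization. Since $f^*\ge0$ and $U_i^0+U_i^1\ge U_i$, relations (S.7) and (S.8) give
$$\begin{aligned}\langle f_{\tau_i}^*,\tilde U_i\rangle&\ge(\Lambda-1)\varepsilon&&\text{if $i$ is good},\\ |\langle f_{\tau_j}^*,\tilde U_i\rangle|&\le3\varepsilon&&\text{if $(i,j)$ is not a conflict}.\end{aligned}\tag{S.9}$$

*(iii) The contradiction.* Apply Lemma 4 to $f^*$ with $k=n$ and $\phi=(\sigma/10)(\tilde U_1,\dots,\tilde U_M)^\top$. Writing $z_j=\sum_xf_{\tau_j}^*(x)\phi(x)$, we obtain
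$$\mathbf E\max_j|\langle z_j,J^{-1/2}\xi\rangle|\le17\varepsilon+1/n\le25\varepsilon.\tag{S.10}$$

Here $\operatorname{tr}J\le M+Kn\sigma^2\le(1+K)M$. Thus at least $M/4$ good indices satisfy $J_{ii}\le4(1+K)$.

By Turán's theorem, a graph with $k$ vertices and $e$ edges has an independent set of size at least $k^2/(k+2e)$. For large $n$, these indices therefore contain a set without conflicts of size at least
$$\frac{M^2}{16(M+8\delta M^2)}\ge n^{1/5}.$$

For distinct $i,j$ in this set, the Cauchy–Schwarz inequality and (S.9) give
$$|J^{-1/2}(z_i-z_j)|\ge\frac{(z_i-z_j)_i}{\sqrt{J_{ii}}}\ge\frac{\sigma(\Lambda-4)\varepsilon}{20\sqrt{1+K}}.$$
Since $\sigma\sqrt\ell$ depends only on $A$, (G3) bounds the left side of (S.10) below by $c(\Lambda-4)\varepsilon$. This is a contradiction for large $\Lambda$, and (S.5) follows.

*Step 3: reduction to the subspace.* By (S.3) and (S.5), we can write $f_t^*=g_t^0+g_t^1+g_t^2$ with $g_t^2\in E$. With the probability vector $v_1=\nu_1\ell/(3n)$,
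$$\|g_t^0\|_1\le C\varepsilon,\qquad\|g_t^1\|_{v_1}\le C\varepsilon\sqrt{n/\ell},\qquad|g_t^1|\le C\varepsilon(n/\ell)v_1.\tag{S.11}$$
By (G2), $\Gamma_{v_1}(g^1)\le C\varepsilon\sqrt n$.

Toss $n$ coins drawn independently from $v_1$, and average the outcomes with the weights $g_t^1/v_1$. Symmetrization and (G4) show that $r_n(g^1)\le C\varepsilon$. Subtracting this estimate from one for $f^*$ gives
$$r_{2n}(g^2)\le C\varepsilon.\tag{S.12}$$
Moreover, $\|g_t^2\|_1\le n^2$ for large $n$.

*Step 4: the optimal design on the subspace.* We find a probability vector $v_2$ with
$$\Gamma_{v_2}(g^2)\le C\varepsilon\sqrt n,\qquad|g_t^2|\le C\varepsilon(n/\ell)v_2.\tag{S.13}$$

We may assume that $D=\dim E\ge1$. By Auerbach's lemma, $E$ has a basis $e_1,\dots,e_D$ with $\|e_k\|_1=1$ and $\max_k|z_k|\le\|\sum_kz_ke_k\|_1$ for all $z\in\mathbb R^D$. Write $e(x)=(e_k(x))_{k\le D}$ and $g_t^2(x)=\langle a_t,e(x)\rangle$. Put $v_0=\sum_k|e_k|/D$.

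Let $v_2$ minimize $\Gamma_v(g^2)$ over the compact set of probability vectors $v\ge v_0/2$ supported on $\{v_0>0\}$. On this support, define
$$\Sigma=\sum_x\frac{e(x)e(x)^\top}{v_2(x)},\qquad\chi(x)=\frac{\Sigma^{-1/2}e(x)}{v_2(x)},$$
and put $\chi=0$ elsewhere. We have $z^\top\Sigma z\ge\|\sum_kz_ke_k\|_1^2\ge|z|^2/D$ and $|e(x)|\le2Dv_2(x)$. Hence
$$|\chi|\le2D^{3/2},\qquad\sum v_2\chi\chi^\top=I.$$

Define the seminorm $\mathcal N(y)=\max_t|\langle\Sigma^{1/2}a_t,y\rangle|$ and the matrix $H=\mathbf E[\nabla\mathcal N(\xi)\xi^\top]$. This matrix is the Hessian at zero of the convex function $y\mapsto\mathbf E\mathcal N(y+\xi)$, so it is symmetric and positive semidefinite. By Euler's identity,
$$\operatorname{tr}H=\mathbf E\mathcal N(\xi)=\Gamma_{v_2}(g^2).$$

For admissible $v$, we have $\Gamma_v(g^2)=\mathbf E\mathcal N(\Theta_v^{1/2}\xi)$ with $\Theta_v=\sum\chi\chi^\top v_2^2/v$. By dominated convergence, the derivative at $v_2$ in an admissible direction $\dot v$ is $-\frac12\sum\dot v\,\chi^\top H\chi$. It is nonnegative by minimality.

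For $x$ in the support, choose $\dot v=(v_0+\mathbf 1_{\{x\}})/2-v_2$. This gives
$$\chi(x)^\top H\chi(x)\le2\operatorname{tr}H,\tag{S.14}$$
which also holds trivially outside the support.

Take $\phi=\chi/\sqrt n$. For large $n$, we have $|\phi|^2\le4n^{-1/4}\le\sigma^2$. Also $\sum_xg_t^2(x)\phi(x)=\Sigma^{1/2}a_t/\sqrt n$. Lemma 4 with $k=2n$ and (S.12) give
$$\mathbf E\mathcal N(J^{-1/2}\xi)\le C\varepsilon\sqrt n.$$

By (S.14), $\operatorname{tr}(HJ)\le(1+4K)\operatorname{tr}H$, whichever coins occur in $J$. Now use $\mathcal N(y)\ge\langle\nabla\mathcal N(\xi),y\rangle$, followed by Jensen's inequality in an eigenbasis of $J$:
$$\mathbf E\mathcal N(J^{-1/2}\xi)\ge\operatorname{tr}(HJ^{-1/2})\ge\frac{\operatorname{tr}H}{\sqrt{1+4K}}.$$
This proves the first part of (S.13). By (G2), it implies $\|g_t^2\|_1\le C\varepsilon\sqrt n$. The Auerbach property then gives
$$|g_t^2|\le D\|g_t^2\|_1v_0\le C\varepsilon n^{3/4}v_2,$$
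which proves the second part.

*Step 5: conclusion.* By (S.4), (S.11), (S.13) and (G1), the functions $g_t^1+g_t^2$ and the probability vector $(v_1+v_2)/2$ form a $C\varepsilon$-certificate. ∎

### S4. Proof of Theorem 1

The upper bound follows from Lemmas 1 and 2 and (S.1). For the lower bound, we embed the coins in a noiseless simulator.

**Lemma 5.** *Assume (A1). Let $\eta>0$, and let $\mathcal S$ be a countable measurable partition of $\mathbb R^d$. There are finitely many disjoint cells of finite positive measure, each inside a member of $\mathcal S$, with the following property. Every $f_t$ has an almost everywhere minorant $\underline f_t\ge0$ that is constant on each cell, vanishes elsewhere, and has integral at least $1-\eta$.*

*Proof.* Fix $s$. The functions $\inf\{f_t:t\in\mathbb Q\cap[0,1],\ |t-s|<1/k\}$ increase to $f_s$ almost everywhere as $k\to\infty$. One of them has integral above $1-\eta$. The drift is continuous in $L_1$ by Scheffé's lemma, so this function is an almost everywhere minorant of each $f_t$ with $|t-s|<1/k$.

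Approximate it from below by a simple function supported in finitely many members of $\mathcal S$. Cover $[0,1]$ by finitely many such neighborhoods, and take a common refinement of the level sets. ∎

Index the cells by $\mathcal X$. We identify a vector on $\mathcal X$ with the step function having these cell masses. The identification preserves all conditions in (S.2).

**Lemma 6.** *Let $0<\eta<\kappa\le1/8$. For each $\theta\in[-1,1]^{\mathcal X}$ there is a random function $m^*:\mathbb R^d\to[0,1]$ with the following properties.*

1. *Any $n$ sequential evaluations of $m^*$ can be simulated by $n$ tosses, without knowing $\theta$.*
2. *For every realization, preimages of null sets are null. The image of the uniform distribution on any cell has density at least $1/2$ on $[0,1]$.*
3. *There is a random variable $\Delta$ with $\mathbf E\Delta\le2\eta$ such that the following holds for all $\alpha'\in[4\kappa,1-4\kappa]$, all probability vectors $g$, and all densities $f$ with $\|f-g\|_1\le2\eta$. The $\alpha'$-quantile of $m^*$ under $f$ lies in $[2\kappa,1-2\kappa]$ and is within $\Delta$ of $\alpha'-\kappa\langle g,\theta\rangle$.*

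*Proof.* Put $k(y)=\min\{y/2,(1-y)/2,\kappa\}$. The distribution functions $F_\pm(y)=y\pm k(y)$ on $[0,1]$ have densities between $1/2$ and $3/2$.

Split each cell $x$ into $M$ pieces of equal measure, and give the pieces independent signs with mean $\theta(x)$. On a piece with sign $\pm$, set $m^*=F_\pm^{-1}\circ V$. Here $V$ is the probability integral transform of the first coordinate under the uniform distribution on that piece. Outside the cells, let $m^*$ be the fractional part of the first coordinate.

Tossing coin $x$ whenever a new piece of cell $x$ is visited proves the first property. The second holds by construction.

Let $\bar\theta(x)$ be the average sign in cell $x$. Choose $M$ so large that $\mathbf E\|\bar\theta-\theta\|_\infty\le|\mathcal X|/\sqrt M\le\eta$. Under $g$, the distribution function of $m^*$ equals $y+\kappa\langle g,\bar\theta\rangle$ on $[2\kappa,1-2\kappa]$. Under $f$, it differs from this by at most $\eta$. The quantile is therefore within $\eta$ of
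$$\alpha'-\kappa\langle g,\bar\theta\rangle\in[3\kappa,1-3\kappa].$$
Take $\Delta=\eta+\|\bar\theta-\theta\|_\infty$. ∎

Apply both lemmas with $\mathcal S=\{\mathbb R^d\}$, $\kappa=\min\{\alpha,1-\alpha\}/4$ and $\eta=\kappa/(128n)$. Put $\bar f_t=\underline f_t/\!\int\underline f_t$, so that $\|f_t-\bar f_t\|_1\le2\eta$.

For every realization, $m^*(X_t)$ has density at least $(1-\eta)/2\ge c_1$ on $[0,1]$, and its quantile lies in $[\rho,1-\rho]$. Thus $m^*\in\mathcal M$.

Run any quantile procedure on $m^*$, and estimate $\langle\bar f_t,\theta\rangle$ by $(\alpha-\hat q_t)/\kappa$. This shows that
$$\kappa\,r_n(\bar f)\le R_n(\mathcal M)+2\eta.$$
The first claim of Proposition 1 gives $2\eta\le\kappa r_n(\bar f)/2$. Hence
$$R_n(\mathcal M)\ge\kappa\,r_n(\bar f)/2\ge\kappa/(16\sqrt n).\tag{S.15}$$

The second claim gives a $Cr_n(\bar f)$-certificate for $\bar f$. After increasing $C$, it is also one for $f$. Lemma 2 now yields $\Omega_n\le CR_n(\mathcal M)$. ∎

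### S5. Proof of Theorem 2

By (A4), $8c_2\beta\le\mu_t\le8c_3\beta$. The point $q_t^0$ lies in $I_{j(t)}$, at distance at least $2\beta$ from both endpoints.

*Upper bound.* For $m\in\mathcal M_\beta$, we have $|q_t-q_t^0|\le\beta$. If $|y-q_t^0|\le\beta$, the surrogate determines whether $m\le y$ at all inputs outside the band. Hence
$$G_t(y)=b_t+\mu_t\int\tilde f_t\,\mathbf 1\{m\le y\}.$$
Apply Lemmas 1 and 2 to $(\tilde f_t)$, and use (S.1) with $|I|=r=2\beta$.

*Lower bound.* Put $\kappa=c_2/(16c_3)$ and $\eta=\kappa/(128n)$. By (A4),
$$\alpha_t=(\alpha-b_t)/\mu_t\in[4\kappa,1-4\kappa].$$

Apply Lemma 5 with accuracy $8c_2\beta\eta$ and the partition into the sets $\{4\beta i<m_0\le4\beta(i+1)\}$, $i\in\mathbb Z$. Let $\bar f_t$ be $\underline f_t\mathbf 1\{m_0\in I_{j(t)}\}$, normalized to a density. Then $\|\tilde f_t-\bar f_t\|_1\le2\eta$.

For $e\in\{0,1\}$, the intervals $I_j$ with $j\equiv e\pmod 2$ partition $\mathbb R$. With $m^*$ from Lemma 6, define
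$$m^{(e)}(x)=4\beta(j-1)+8\beta m^*(x)\qquad\text{if }m_0(x)\in I_j,\ j\equiv e\pmod 2.$$

We check that $m^{(e)}\in\mathcal M_{8\beta}$. Clearly $|m^{(e)}-m_0|\le8\beta$. The variable $m^{(e)}(X_t)$ has a density and gives each interval of the partition the same probability as $m_0(X_t)$ does. Its quantile therefore lies in the closure of the interval containing $q_t^0$.

That interval and its two neighbors each have probability at least $8c_2\beta$ by (A4). On all three, Lemmas 5 and 6 bound the density of $m^{(e)}(X_t)$ below by $c_2(1-\eta)/2\ge c_2/4$, as required.

If $j(t)\equiv e\pmod 2$, the quantile of $m^{(e)}(X_t)$ equals $4\beta(j(t)-1)$ plus $8\beta$ times the $\alpha_t$-quantile of $m^*$ under $\tilde f_t$. Running a procedure once for each parity therefore gives
$$\kappa\,r_{2n}(\bar f)\le\frac{R_n(\mathcal M_{8\beta})}{4\beta}+4\eta.$$

As before, $4\eta\le\kappa r_{2n}(\bar f)/2$. Apply Proposition 1 with budget $2n$. An $\varepsilon$-certificate for budget $2n$ is a $2\varepsilon$-certificate for budget $n$. Lemma 2 gives $\beta\tilde\Omega_n\le CR_n(\mathcal M_{8\beta})$. ∎

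### S6. Proof of Theorem 3

*Part (a).* Write $\Psi=\Psi_n(p,N)$. By Lemma 2, it suffices to construct a $C\Psi$-certificate, and we may assume that $\Psi<1$. Choose $k_1$ with $\Psi/2<2^{-k_1}\le\Psi$. Then $k_1\le C\ell$.

For $0\le k\le k_1$, take a set $T_k$ of at most $N2^{k/p}$ times whose densities form a $2^{-k}$-net of the drift. For $s\in T_0$, put $\Delta_{0,s}=f_s$. For $s\in T_k$ with $k\ge1$, let $\Delta_{k,s}$ be the difference between $f_s$ and a nearest density from $T_{k-1}$. Then $\|\Delta_{k,s}\|_1\le2^{1-k}$.

Let $g_t$ be a density from $T_{k_1}$ nearest to $f_t$. It satisfies $\|f_t-g_t\|_1\le\Psi$, and it is a sum of one $\Delta_{k,s}$ from each level. Put
$$a_k=2^{(k_1-k)/(2p)},\qquad h=\sum_{k=0}^{k_1}\sum_{s\in T_k}a_k|\Delta_{k,s}|,\qquad\lambda=\int h,\qquad w=h/\lambda.$$
Since $a_k\ge1$, we have $g_t\le\lambda w$. With $\omega=2^{1/(2p)-1}$ and $Q=\sum_{k=0}^{k_1}\omega^k$,
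$$\lambda\le2N2^{k_1/(2p)}Q,\qquad\|\Delta_{k,s}\|_w^2\le4NQ\omega^k,\qquad\|g_t\|_w^2\le4NQ^2.$$
The last bound uses $(\sum_k\Delta_k)^2\le h\sum_k|\Delta_k|/a_k$ for the summands $\Delta_k$ of $g_t$.

It remains to check that $\Gamma_w(g)\le C\Psi\sqrt n$ and $\lambda\ell/n\le C\Psi$.

If $p=1/2$, then $Q\le C\ell$. If $p<1/2$, then $Q\le C\Psi^{1-1/(2p)}$. In both cases,
$$Q\sqrt{N\ell/n}\le C\Psi,\qquad\sqrt{N\ell/n}\le\Psi^{1/(2p)}.$$
Together with (G2), these give both bounds.

If $p>1/2$, then $\omega<1$ and $Q\le C$. Applying (G2) on each level gives
$$\Gamma_w(g)\le C\sum_k\sqrt{N\omega^k\log(2N2^{k/p})}\le C\Psi\sqrt n.$$
Furthermore, $\lambda\ell/n\le C\Psi\cdot\Psi^{1-1/(2p)}\ell/\log(2N)$. The last factor is bounded, as one sees by treating $N\le\sqrt n$ and $N>\sqrt n$ separately.

*Part (b).* By (S.15), we need only treat $p\le1/2$ and large $n$. Take disjoint unit cubes $D_*$ and $D_{k,j}$, for $k\ge0$ and $0\le j<2^k$. Put
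$$\zeta_{k,j}(t)=(1-|2^{k+1}t-2j-1|)_+.$$
Let $f_t=c_02^{-kp}\zeta_{k,j}(t)$ on $D_{k,j}$, and spread the remaining mass uniformly on $D_*$. For small $c_0>0$, these densities satisfy (A1), and
$$\|f_s-f_t\|_1\le2c_0\sum_k2^{-kp}\min\{2,2^{k+1}|s-t|\}\le L|s-t|^p.$$

Use $T=\{i2^{-k_0}:0\le i<2^{k_0}\}$, where $2^{k_0}$ is the least power of two exceeding $(Ln)^{1/p}+4n$. Take $(h,v)$ with value $\varepsilon\le2\Omega_n$ in (1.4). Part (a) gives $1/n\le\varepsilon\le C\Psi_n(p,1)$. By Theorem 1, it suffices to prove $\varepsilon\ge c\Psi_n(p,1)$.

*The case $p<1/2$.* Let $k$ be the largest integer with $c_02^{-kp}\ge3\varepsilon$. For every $t\in[0,1]$, we have $\int(f_t-h)_+\le2\varepsilon$. Evaluating at the peak of $\zeta_{k,j}$ shows that $\int_{D_{k,j}}h\ge\varepsilon$ for all $j$. Hence $2^k\varepsilon\le\int h\le\varepsilon n/\ell$. The maximality of $k$ gives $\varepsilon\ge c(\ell/n)^p$.

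*The case $p=1/2$.* Put $k_2=\lfloor(\log_2n)/4\rfloor$, and consider the levels $k_2\le k<2k_2$. For large $n$, they satisfy $\varepsilon\le c_02^{-k/2}/4$. Let $D_k(t)=D_{k,\lfloor2^kt\rfloor}$ and $v_k(t)=\int_{D_k(t)}v$. Call level $k$ *active* at $t$ if $\zeta_{k,\lfloor2^kt\rfloor}(t)\ge1/2$. At an active level,
$$\int_{D_k(t)}f_t\wedge h\ge c_02^{-k/2}/4\qquad(t\in T).$$

Let $t$ be uniform on $T$. The expected number of active levels is at least $k_2/2$, so at least $k_2/4$ levels are active with probability at least $1/3$. Also $\mathbf E\sum_k2^kv_k(t)\le1$. With probability at least $1/6$, we therefore have both $k_2/4$ or more active levels and $\sum_k2^kv_k(t)\le6$.

For such $t$, two applications of the Cauchy–Schwarz inequality give
$$\sum_k\int_{D_k(t)}\frac{(f_t\wedge h)^2}{v}\ge\frac{c_0^2}{16}\sum_{k\text{ active}}\frac1{2^kv_k(t)}\ge ck_2^2.$$

Such times occur in at least $2^{k_2}/6$ dyadic intervals of length $2^{-k_2}$. Choose one in each. For distinct chosen times $s$ and $t$, the density $f_s$ vanishes on all these cubes $D_k(t)$. Thus $\|f_s\wedge h-f_t\wedge h\|_v\ge ck_2$. By (G3), $\varepsilon\sqrt n\ge\Gamma_v(f\wedge h)\ge ck_2^{3/2}$. ∎

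### S7. Proofs of the corollaries

*Corollary 1.* Let $\delta\in(0,1]$. On a time interval of length $(c_2\beta\delta/L)^{1/p}$, we have $\|f_s-f_t\|_1\le c_2\beta\delta$. By (A4), $|q_s^0-q_t^0|\le\beta$ there, so $j(t)$ takes at most two values. If $j(s)=j(t)$, then
$$\|\tilde f_s-\tilde f_t\|_1\le2\|f_s-f_t\|_1/\mu_t\le\delta.$$
Thus $(\tilde f_t)$ satisfies the covering condition of Theorem 3(a) with $N=C\beta^{-1/p}$. Since $\beta\ge1/n$, it also satisfies (A5). Apply Theorem 3(a) and the upper bound of Theorem 2. ∎

*Corollary 2.* The $L_1$-distance of two of the densities is at most the difference of their means divided by $\sigma_0$. So (A2) holds with $A=2$, and Theorem 3(a) applies with $p=1$ and $N=1+S$. Together with Theorem 1 and $R_n(\mathcal M)\le1$, this gives the upper bound.

For bounded $S$, the lower bound is (S.15). Otherwise, choose $k=1+\lfloor S/4\rfloor$ times whose means are spaced $4\sigma_0$ apart, and add them to $T$, now with $A=3$. The open intervals of radius $2\sigma_0$ around these means are disjoint. Each has probability at least $0.95$ at its own time and at most $0.05$ at the other chosen times.

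Take any $(h,v)$. If $B(h)>1/4$, there is nothing to prove. Otherwise, each interval has mass at least $0.7$ under $f_t\wedge h$ at its own time. At least $k/2$ of the intervals have $v$-mass at most $2/k$. By the Cauchy–Schwarz inequality, the corresponding functions $f_t\wedge h$ are separated by $c\sqrt k$ in $\|\cdot\|_v$. Hence (G3) gives $\Gamma_v(f\wedge h)\ge c\sqrt{k\log k}$, and Theorem 1 completes the proof. ∎

## References

Beckman, R. J. and McKay, M. D. (1987). Monte Carlo estimation under different distributions using the same simulation. *Technometrics* **29**, 153–160.

Beh, J. and Morio, J. (2026). Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

Chen, Y., Pacchiano, A. and Paschalidis, I. Ch. (2025). Multiple-policy evaluation via density estimation. *International Conference on Machine Learning*. arXiv:2404.00195.

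Demange-Chryst, J., Bachoc, F. and Morio, J. (2022). Efficient estimation of multiple expectations with the same sample by adaptive importance sampling and control variates. arXiv:2212.00568.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Feng, M. and Staum, J. (2017). Green simulation: reusing the output of repeated experiments. *ACM Trans. Model. Comput. Simul.* **27**.

Gu, Y. and Rey, C. (2024). Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130**, 415–440.

Heimrich, F., Kohler, M. and Kristl, L. (2020). Nonparametric estimation of time-dependent quantiles in a simulation model. *Statist. Sinica* **30**.

Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499.

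Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity* **15**, 317–341.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37**, 185–194.

Ionides, E. L. (2008). Truncated importance sampling. *J. Comput. Graph. Statist.* **17**, 295–311.

Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *Advances in Neural Information Processing Systems* **33**.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363–366.

Kohler, M., Krzyżak, A., Tent, R. and Walk, H. (2018). Nonparametric quantile estimation using importance sampling. *Ann. Inst. Statist. Math.* **70**, 439–465.

Kohler, M. and Tent, R. (2020). Nonparametric quantile estimation using surrogate models and importance sampling. *Metrika* **83**, 141–169.

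Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **49**, 885–899.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.
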